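# TBox Reasoning with Value Restrictions: A Tight Double-Exponential Bound for the FLower Algorithm, and Two Improvements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FLower reasoner decides subsumption in the Description Logic $\mathcal{FL}_0$ w.r.t. general TBoxes by applying axioms as rules to a finite tree. Its developers proved this algorithm correct and left open whether it always terminates in exponential time. We show that it does not. For TBoxes in normal form with $n$ concept names and $m\ge2$ role names, its worst-case number of steps is $m^{\Theta(2^n)}$. The lower bound holds for every order of rule applications and every blocking condition that preserves completeness.

We then give two sound and complete algorithms for TBoxes in normal form that improve on the original one. The first runs on a random access machine in time $2^k$ times a polynomial, where $k\le n$ is the largest number of distinct value restrictions for one role on right-hand sides. The second uses, on every input, space polynomial in the size of the TBox and in the *logarithm* of the length of the shortest run of the original algorithm. We deduce that polynomial-time preprocessing can make the original algorithm single-exponential if and only if PSpace = ExpTime.

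## 1 Introduction

Description Logics (DLs) describe a domain by concepts, roles, and general concept inclusions (GCIs) between concepts (Baader et al. 2017). The DL $\mathcal{FL}_0$ builds concepts with conjunction and value restriction only. For instance, the GCIs

$$\mathit{Salad}\sqsubseteq\forall\mathit{ingredient}.\mathit{Vegetable},\qquad \mathit{Vegetable}\sqsubseteq\mathit{Vegan},\qquad \forall\mathit{ingredient}.\mathit{Vegan}\sqsubseteq\mathit{Vegan}$$

imply that *Salad* is subsumed by *Vegan*. To see this, one passes information down a role, reasons about the successor, and passes the result back up.

Subsumption in $\mathcal{FL}_0$ is coNP-hard already for acyclic TBoxes (Nebel 1990) and ExpTime-complete for general ones (Baader et al. 2005; Hofmann 2005). Exponential-time procedures have also been obtained from tree automata (Baader et al. 2018) and, for an extension with regular role expressions, from parity pushdown games (Henne et al. 2026).

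Baader et al. (2021) proposed a more direct algorithm, Subs, which performs very well in their FLower reasoner. It applies GCIs as rules to a growing tree and uses blocking to terminate. Their main theorem states that Subs is sound and complete. Their termination proof gives a double-exponential bound, and they leave open whether double-exponential runs exist.

In this paper we answer this question. For TBoxes in normal form with $n$ concept names and $m\ge2$ role names, Subs takes $m^{\Theta(2^n)}$ steps in the worst case, even if it always makes the best possible choices. The closest earlier result is due to Motik et al. (2009, Section 5.3), who exhibit a double-exponential derivation in the hypertableau calculus with anywhere blocking. We borrow their pattern of a counter combined with a concept that is propagated from the leaves to the root. Since $\mathcal{FL}_0$ has no negation, a routine transfer spends two concept names per bit and reaches depth only about $2^{n/2}$. Our counter needs one name per bit, and so matches the depth bound of Baader et al. up to a constant factor.

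We then improve the algorithm with respect to time and, separately, space. The first new algorithm has a running time linear in $2^k$, up to a polynomial factor, where $k$ counts the value restrictions per role on right-hand sides. Membership in ExpTime is of course known; what we add is this explicit bound and a matching lower bound for forward chaining with lemmas. The second new algorithm can be compared with Subs input by input. A run of Subs of length $\ell$ stores at least $\ell$ facts, whereas our algorithm needs space polynomial in the input size and $\log\ell$, even if $\ell$ is the length of the shortest run.

Section 2 recalls $\mathcal{FL}_0$ and Subs, and Section 3 proves the lower bound. Sections 4 and 5 present the two algorithms. Section 6 shows that polynomial-time preprocessing can make Subs single-exponential exactly if PSpace = ExpTime, and that our second algorithm runs in polynomial space on translated Horn-$\mathcal{FL}_\bot$ TBoxes.

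## 2 Preliminaries on $\mathcal{FL}_0$ and Forward Chaining

### 2.1 Syntax, Semantics, and Normal Form

*Syntax.* Concepts are built from concept names by conjunction $C\sqcap D$ and value restriction $\forall r.C$, where $r$ is a role name. A *TBox* is a finite set of GCIs $C\sqsubseteq D$. For a word $\sigma=r_1\cdots r_j$ of role names, $\forall\sigma.C$ abbreviates $\forall r_1.\cdots\forall r_j.C$.

*Semantics.* An interpretation $\mathcal I$ maps concept names to subsets of a non-empty domain and role names to binary relations on it. Conjunction is intersection, and $(\forall r.C)^{\mathcal I}$ consists of the elements all of whose $r$-successors are in $C^{\mathcal I}$. A *model* of $\mathcal T$ satisfies $C^{\mathcal I}\subseteq D^{\mathcal I}$ for all GCIs $C\sqsubseteq D$ of $\mathcal T$. We write $C\sqsubseteq_{\mathcal T}D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ in all models of $\mathcal T$.

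An *atom* is a concept name $A$ or a concept $\forall r.A$. A TBox is in *normal form* if both sides of each GCI are non-empty conjunctions of atoms. We write $\mathrm{at}(C)$ for the set of conjuncts of such a side $C$. Subsumption reduces in linear time to subsumption between concept names w.r.t. TBoxes in normal form (Baader et al. 2021, Proposition 2.1).

From now on, an *input* is a triple $(A_0,B_0,\mathcal T)$, where $\mathcal T$ is in normal form and contains the concept names $A_0,B_0$. The size of $\mathcal T$ is $\|\mathcal T\|$. Its sets of concept and role names are $\mathsf{N_C}$ and $\mathsf{N_R}$, of cardinalities $n$ and $m\ge1$, and atoms are formed over these names. Let $D_r$ be the set of names $A$ such that $\forall r.A$ occurs on a right-hand side. The *width* of $\mathcal T$ is $k=\max_r|D_r|\le n$.

Used as a concept, a set $L\subseteq\mathsf{N_C}$ denotes its conjunction, and $\emptyset$ denotes the whole domain. The semantics immediately gives:

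$$\text{if } L\sqsubseteq_{\mathcal T}B \text{ and } C\sqsubseteq_{\mathcal T}\forall r.A \text{ for all } A\in L,\text{ then } C\sqsubseteq_{\mathcal T}\forall r.B. \tag{1}$$

A set $\Phi$ of atoms is *closed* if $\mathrm{at}(C)\subseteq\Phi$ implies $\mathrm{at}(D)\subseteq\Phi$ for all $C\sqsubseteq D\in\mathcal T$.

**Lemma 2.1.** *Let $V$ be a non-empty set. For each $v\in V$, let $\Phi(v)$ be a closed set of atoms, and let $v\cdot r\in V$ for each role name $r$. Suppose that*

1. *$A\in\Phi(v\cdot r)$ implies $\forall r.A\in\Phi(v)$, and*
2. *$\forall r.A\in\Phi(v)$ and $A\in D_r$ imply $A\in\Phi(v\cdot r)$.*

*Then $A^{\mathcal I}=\{v\mid A\in\Phi(v)\}$ and $r^{\mathcal I}=\{(v,v\cdot r)\mid v\in V\}$ define a model of $\mathcal T$ with domain $V$.*

*Proof.* Let $C\sqsubseteq D\in\mathcal T$ and $v\in C^{\mathcal I}$. Condition 1 gives $\mathrm{at}(C)\subseteq\Phi(v)$, so $\mathrm{at}(D)\subseteq\Phi(v)$. Condition 2 then gives $v\in D^{\mathcal I}$. ∎

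### 2.2 Derivations and the Algorithm Subs

A *tree* $\mathcal Y$ is a finite prefix-closed set of words over $\mathsf{N_R}$ in which each node $\sigma$ has a label $\mathcal Y(\sigma)\subseteq\mathsf{N_C}$. For other words we put $\mathcal Y(\sigma)=\emptyset$. A node $\sigma$ *matches* $A$ if $A\in\mathcal Y(\sigma)$, and it matches $\forall r.A$ if $A\in\mathcal Y(\sigma r)$.

If $\sigma$ matches all atoms of $C$, a *step* with $C\sqsubseteq D\in\mathcal T$ can be applied at $\sigma$. It adds each name $A\in\mathrm{at}(D)$ to the label of $\sigma$. For each $\forall r.A\in\mathrm{at}(D)$, it adds $A$ to the label of $\sigma r$, creating this node if necessary. A *derivation from $L$* is a finite sequence of steps that starts with the single node $\epsilon$ labeled $L$. It is a derivation *of $B$* if the final label of $\epsilon$ contains $B$.

Fix a total order $\prec$ on words in which shorter words come first. By induction on $\prec$, a node is *blocked* if a proper prefix of it is blocked or if a $\prec$-smaller non-blocked node has the same label.

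Subs starts from $\{A_0\}$ and applies, in any order, steps at non-blocked nodes that change the tree. It stops when the tree is *complete*, meaning that no such step exists. As in FLower, we also allow it to stop as soon as $B_0$ appears at the root. The resulting derivations are its *runs*.

**Theorem 2.1** (Baader et al. 2021, Lemmas 3.1 and 3.2, Theorem 3.1). *Subs always terminates, and its trees have depth at most $2^n+1$. A run ends with $B_0$ in the label of the root iff $A_0\sqsubseteq_{\mathcal T}B_0$.*

Every step of a run adds a name to some label. Hence runs have length at most $n\,m^{2^n+2}$ if $m\ge2$, and at most $n(2^n+2)$ if $m=1$.

## 3 A Tight Lower Bound for Subs

We construct a TBox that runs a counter along the branches of the tree. The name $B_0$ holds when the counter is full. For any smaller value, $B_0$ can be derived only after it has been derived in all $m$ subtrees.

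With one concept name per bit, a GCI cannot test that a bit is zero. We therefore let the choice of a role guess how to increment, and make sure that wrong guesses never gain anything. This principle is familiar from lower bounds for lossy counter machines (Schnoebelen 2010). To manage with two roles, we shift the counter until the digit to be incremented is in front, and afterwards shift it back.

Let $d\ge1$, $m\ge2$ and $H=4^d-1$. Two of the $m$ role names are called $r$ and $s$. The TBox $\mathcal T_{d,m}$ has $2d+8$ concept names: $A_0$, $B_0$, the *states* $P,Q,R,U$, and $X_i,Y_i$ for $0\le i\le d$. It contains $A_0\sqsubseteq P\sqcap X_d$ and the following GCIs. Here $Z$ ranges over $\{X,Y\}$, $\rho$ over all role names, and $i$ over $0,\dots,d$ unless restricted.

- **D1** $P\sqsubseteq\forall\rho.Q$ and $P\sqcap Z_i\sqsubseteq\forall\rho.Z_i$.
- **D2** $Q\sqcap X_0\sqcap Y_0\sqsubseteq\forall r.Q\sqcap\forall r.Y_d$, and $Q\sqcap X_0\sqcap Y_0\sqcap Z_i\sqsubseteq\forall r.Z_{i-1}$ for $i\ge1$.
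- **D3** $Q\sqsubseteq\forall s.R$ and $Q\sqcap Z_i\sqsubseteq\forall s.Z_i$.
- **D4** $R\sqsubseteq\forall r.U\sqcap\forall s.U\sqcap\forall r.X_0$, $\ R\sqcap Y_0\sqsubseteq\forall r.Y_0$, $\ R\sqcap X_0\sqsubseteq\forall s.Y_0$, and $R\sqcap Z_i\sqsubseteq\forall r.Z_i\sqcap\forall s.Z_i$ for $i\ge1$.
- **D5** $U\sqcap Y_d\sqsubseteq\forall r.U$, and $U\sqcap Y_d\sqcap Z_i\sqsubseteq\forall r.Z_{i+1}$ for $i<d$.
- **D6** $U\sqcap X_d\sqsubseteq\forall r.P$ and $U\sqcap X_d\sqcap Z_i\sqsubseteq\forall r.Z_i$.
- **G1** $P\sqcap X_0\sqcap Y_0\sqcap\dots\sqcap X_{d-1}\sqcap Y_{d-1}\sqsubseteq B_0$.
- **G2** $P\sqcap\forall r_1.B_0\sqcap\dots\sqcap\forall r_m.B_0\sqsubseteq B_0$, where $r_1,\dots,r_m$ are all role names.
- **G3** $K\sqcap\forall r.B_0\sqsubseteq B_0$ and $K\sqcap\forall s.B_0\sqsubseteq B_0$ for $K\in\{Q,R,U\}$.

The *$\rho$-successor* of a set $L$ of names consists of all $A$ such that $\forall\rho.A\in\mathrm{at}(D)$ for some GCI $C\sqsubseteq D$ in D1–D6 with $\mathrm{at}(C)\subseteq L$.

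For a state $K$ and digits $c_0,\dots,c_d\in\{0,1,2,3\}$, the *configuration* $(K,c_0\cdots c_d)$ is the set consisting of $K$, all $X_i$ with $c_i\in\{1,3\}$, and all $Y_i$ with $c_i\in\{2,3\}$. If $c=c_0\cdots c_d$ and $c_d\in\{1,2\}$, the non-empty successors are exactly the following.

| Configuration | Role | Successor | Condition |
|---|---|---|---|
| $(P,c)$ | any | $(Q,c)$ | |
| $(Q,c)$ | $r$ | $(Q,c_1\cdots c_d\,2)$ | $c_0=3$ |
| $(Q,c)$ | $s$ | $(R,c)$ | |
| $(R,c)$ | $r$ | $(U,e\,c_1\cdots c_d)$ | $e=1,1,3,3$ for $c_0=0,1,2,3$ |
| $(R,c)$ | $s$ | $(U,e\,c_1\cdots c_d)$ | $e=0,2,0,2$ for $c_0=0,1,2,3$ |
| $(U,c)$ | $r$ | $(U,0\,c_0\cdots c_{d-1})$ | $c_d=2$ |
| $(U,c)$ | $r$ | $(P,c)$ | $c_d=1$ |

For $0\le v\le H$ with base-4 expansion $v=\sum_{i<d}v_i4^i$, put $\langle v\rangle=(P,v_0\cdots v_{d-1}1)$. The final digit 1 is an end marker, and the digit 2 fills the cells vacated by shifting. These two digits are coded by incomparable sets, so positive tests suffice to undo a shift exactly.

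**Example 3.1.** For $d=2$, the counter passes from 3 to 4 as follows:
$$(P,301)\xrightarrow{r}(Q,301)\xrightarrow{r}(Q,012)\xrightarrow{s}(R,012)\xrightarrow{r}(U,112)\xrightarrow{r}(U,011)\xrightarrow{r}(P,011).$$
Choosing $s$ at $(R,012)$ is a wrong guess and leads to $\langle0\rangle$.

**Lemma 3.1.** *Let $v<H$, and consider the sequences of successors that start at $(Q,v_0\cdots v_{d-1}1)$ and end at the first set containing $P$. Each of them ends at some $\langle v'\rangle$ with $v'\le v+1$. One of them ends at $\langle v+1\rangle$, uses only the roles $r,s$, and has a state from $\{Q,R,U\}$ in all earlier sets.*

*Proof.* Write $[c]^j$ for $j$ copies of the digit $c$. Let $a<d$ be least with $v_a\ne3$. The empty set has only empty successors, so each of the sequences follows the table.

It first applies $r$ some number $j\le a$ of times and reaches $(Q,v_j\cdots v_{d-1}1[2]^j)$. It then passes through state $R$ to $(U,e\,v_{j+1}\cdots v_{d-1}1[2]^j)$, where $e\le v_j+1$. From there it must shift back exactly $j$ times, and it ends at $(P,[0]^je\,v_{j+1}\cdots v_{d-1}1)$. Since $v_0=\dots=v_{j-1}=3$, this is $\langle v'\rangle$ for
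$$v'=v-(4^j-1)+(e-v_j)4^j\le v+1 .$$
For $j=a$ we have $v_a<3$, so one of $r,s$ gives $e=v_a+1$ and hence $v'=v+1$. ∎

**Lemma 3.2.** *Let $\mathcal T=\mathcal T_{d,m}$. Then $A_0\sqsubseteq_{\mathcal T}B_0$. Every derivation of $B_0$ from $\{A_0\}$ has length at least $m^H$ and builds a tree of depth at least $H$.*

*Proof.* We first show $\langle v\rangle\sqsubseteq_{\mathcal T}B_0$ by downward induction on $v$. For $v=H$ this is G1. For $v<H$, traverse backwards the sequence of Lemma 3.1 that ends at $\langle v+1\rangle$. Using (1) and G3 at each set, we obtain $(Q,v_0\cdots v_{d-1}1)\sqsubseteq_{\mathcal T}B_0$. This configuration is the successor of $\langle v\rangle$ for every role, so (1) and G2 give $\langle v\rangle\sqsubseteq_{\mathcal T}B_0$. Since $A_0\sqsubseteq_{\mathcal T}\langle0\rangle$, the subsumption holds.

Now fix a derivation of $B_0$ from $\{A_0\}$. Let $L_\epsilon=\langle0\rangle$, and let $L_{\sigma\rho}$ be the $\rho$-successor of $L_\sigma$. The name $A_0$ appears only at the root, and neither $A_0$ nor $B_0$ occurs in D1–D6. By induction on the steps, the label of $\sigma$ is therefore always contained in $L_\sigma\cup\{A_0,B_0\}$.

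*Claim.* If $L_\sigma=\langle v\rangle$ and $\sigma$ receives $B_0$, then at least $m^{H-v}$ nodes of the subtree rooted at $\sigma$ receive $B_0$.

We use induction on the time at which $\sigma$ first receives $B_0$. The case $v=H$ is trivial. If $v<H$, then only G2 can add $B_0$ to $\sigma$, so all $m$ children received it earlier.

A node $\tau$ with $P\notin L_\tau$ can receive $B_0$ only by G3, after one of its children has received it. Follow such children from a child $\sigma\rho$ of $\sigma$. As the times decrease, we reach a first node $\tau$ with $P\in L_\tau$. By Lemma 3.1, $L_\tau=\langle v'\rangle$ with $v'\le v+1$. By induction, at least $m^{H-v-1}$ nodes in the subtree of $\tau$ receive $B_0$. Summing over the $m$ children of $\sigma$ proves the claim.

Thus at least $m^H$ nodes receive $B_0$. A step adds $B_0$ to at most one node, and a tree of depth less than $H$ has fewer than $m^H$ nodes. ∎

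**Theorem 3.1.** *For all $n\ge10$ and $m\ge2$, there is an input of size $O(mn)$ with $n$ concept names and $m$ role names on which every run of Subs has length at least*
$$m^{\,2^{n-9}-1}.$$
*Hence, for $m\ge2$, both the shortest and the longest run have worst-case length $m^{\Theta(2^n)}$.*

*Proof.* Take $\mathcal T_{d,m}$ with $d=\lfloor n/2\rfloor-4$. If $n$ is odd, add $A\sqsubseteq A$ for a fresh name $A$. This TBox has $O(mn)$ symbols, and $H\ge2^{n-9}-1$. Since $A_0\sqsubseteq_{\mathcal T}B_0$, every run is a derivation of $B_0$ by Theorem 2.1, so Lemma 3.2 applies. The upper bound was noted after Theorem 2.1. ∎

**Remark 3.1.** Lemma 3.2 concerns arbitrary derivations. The lower bound therefore holds for every blocking condition that preserves completeness. It is also unaffected by the role filtering of FLower, since every role occurs on a left-hand side.

## 4 A Subsumption Algorithm with Running Time Linear in $2^k$

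The lower bound arises because Subs must derive a consequence again at every node that needs it. We avoid this by identifying a node with a set of names that it receives from above, its *seed*, and storing consequences once per seed.

The technique is the tabulation of Sharir and Pnueli (1981). In DLs it appears as global caching (Goré and Nguyen 2007) and in consequence-based reasoning (Kazakov 2009). For the related reachability problem of alternating pushdown systems, a refined analysis of the exponent is given by Suwimonteerabuth et al. (2006).

**Definition 4.1.** A *table* consists of a set $V$ of seeds $S\subseteq\mathsf{N_C}$ and a set $\Phi(S)$ of atoms for each $S\in V$. Put $S\cdot r=\{A\in D_r\mid\forall r.A\in\Phi(S)\}$. The following rules apply at a seed $S\in V$ whenever they change the table.

- **C1** If $C\sqsubseteq D\in\mathcal T$ and $\mathrm{at}(C)\subseteq\Phi(S)$, add $\mathrm{at}(D)$ to $\Phi(S)$.
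- **C2** If $S\cdot r\notin V$, add it to $V$ and set $\Phi(S\cdot r)=S\cdot r$.
- **C3** If $S\cdot r\in V$ and $A$ is a concept name in $\Phi(S\cdot r)$, add $\forall r.A$ to $\Phi(S)$.

The algorithm $\mathrm{Subs}_{\mathrm{tab}}$ starts with the single seed $S_0=\{A_0\}$ and $\Phi(S_0)=S_0$. It applies the rules exhaustively in any order, and answers "yes" iff $B_0\in\Phi(S_0)$.

**Lemma 4.1.** *Let $a=n(m+1)$ be the number of atoms. Every execution of $\mathrm{Subs}_{\mathrm{tab}}$ has at most $(m2^k+1)(a+1)$ rule applications. The algorithm can be implemented on a random access machine in time $2^k\|\mathcal T\|^{O(1)}$.*

*Proof.* Every seed other than $S_0$ is a subset of some $D_r$, so $|V|\le m2^k+1$. Each rule application adds a seed or an atom. This gives the first bound.

For the second, store the seeds in a balanced search tree. With each seed $S'$, keep the list of all pairs $(S,r)$ for which $S\cdot r$ is or has been $S'$. As $S\cdot r$ only grows, each pair enters at most $k+1$ lists.

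Maintain a queue of seeds. Insert $S$ when it is created, and whenever $\Phi(S')$ grows for a seed $S'$ whose list contains a pair $(S,r)$. When $S$ is removed from the queue, apply rules at $S$ until none applies. Afterwards, a rule can become applicable at $S$ only if some $\Phi(S\cdot r)$ grows, and then $S$ is inserted again. So no rule applies once the queue is empty.

Each set $\Phi(S')$ grows at most $a$ times. Hence there are at most $|V|(1+m(k+1)a)$ insertions, and each accounts for polynomial time. ∎

**Theorem 4.1.** *$\mathrm{Subs}_{\mathrm{tab}}$ is sound and complete. Thus subsumption between concept names w.r.t. TBoxes in normal form of width $k$ is decidable on a random access machine in time $2^k\|\mathcal T\|^{O(1)}$.*

*Proof.* The rules preserve the invariant that $S\sqsubseteq_{\mathcal T}E$ for all $E\in\Phi(S)$. This is immediate for C1 and C2, and follows from (1) for C3. So the answer "yes" is correct.

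In the final table, each $\Phi(S)$ is closed by C1, and each $S\cdot r$ is in $V$ by C2. Condition 1 of Lemma 2.1 holds by C3, and Condition 2 holds because $S\cdot r\subseteq\Phi(S\cdot r)$. If $B_0\notin\Phi(S_0)$, the resulting model has $S_0\in A_0^{\mathcal I}\setminus B_0^{\mathcal I}$. ∎

One might hope to save more by reusing a consequence at all nodes with a larger label. We show that this cannot remove the factor $2^k$. A *derivation with lemmas* is a sequence of derivations in which the $i$-th derives a name $B_i$ from a non-empty set $L_i$, using $\mathcal T$ and the GCIs $L_j\sqsubseteq B_j$ for $j<i$. Its length is the sum of their lengths.

**Proposition 4.1.** *The TBox $\mathcal T_{d,2}$ has width $k=2d+5$ and size $O(k)$. Every derivation with lemmas that ends by deriving $B_0$ from $\{A_0\}$ has length at least $2^{k-5}-1$.*

*Proof.* Each of $D_r,D_s$ consists of three states and all $X_i,Y_i$, which gives the width.

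Let $\ell_i$ be the length of the $i$-th derivation. Its nodes have depth at most $\ell_i$. Recursively replace each use of a lemma at a node $\sigma$ by the derivation of that lemma, moved to $\sigma$. This is possible because steps remain applicable when labels grow. By induction, the $i$-th derivation becomes one without lemmas whose tree has depth at most $\ell_1+\dots+\ell_i$. By Lemma 3.2, the total length is at least $H=2^{k-5}-1$. ∎

## 5 A Space-Efficient Subsumption Algorithm

Our second algorithm stores neither a tree nor a table. In round $t$, it approximates subsumption from below, in a way that covers all derivations of length at most $2^t$. It then tests whether the approximation already describes a model.

The approximation can be computed in small space because a tree can be checked with a stack of logarithmic height. The same idea underlies tree-size bounded alternation (Ruzzo 1980). Since information in a derivation moves both up and down, we use time stamps to exclude circular justifications. We also use the theorem of Savitch (1970) that nondeterministic and deterministic polynomial space coincide.

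**Lemma 5.1.** *Given $\mathcal T$, $L\subseteq\mathsf{N_C}$ and $t\ge1$, one can compute deterministically in space $(\|\mathcal T\|+t)^{O(1)}$ a set $\mathrm{cl}_t(L)\subseteq\mathsf{N_C}$ such that*

- *(a) every $B\in\mathrm{cl}_t(L)$ satisfies $L\sqsubseteq_{\mathcal T}B$;*
- *(b) every $B$ with a derivation from $L$ of length at most $2^t$ is in $\mathrm{cl}_t(L)$.*

*Proof.* A *record* assigns times from $\{0,\dots,2^t\}$ to some concept names and marks some of these names as *inherited*. Consider a finite prefix-closed set of words with a record at each node. The time of $\forall r.A$ at $\sigma$ is the time of $A$ at $\sigma r$, if this exists. An atom $E$ with a time at $\sigma$ is *justified* at $\sigma$ if $E\in\mathrm{at}(D)$ for some $C\sqsubseteq D\in\mathcal T$ such that all atoms of $C$ have smaller times at $\sigma$.

This structure is a *certificate* for $(L,B)$ if the following hold.

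1. At each node, every non-inherited name with a time is justified.
2. If $A$ is inherited at $\sigma r$, then $\forall r.A$ is justified at $\sigma$.
3. At the root, all inherited names are in $L$, and $B$ has a time.

In a certificate, $L\sqsubseteq_{\mathcal T}\forall\sigma.A$ holds whenever $A$ has a time at $\sigma$. We show this by induction on that time. For names inherited at the root it is clear. Every other name has a justification by some $C\sqsubseteq D$ at a node $\tau$, which is $\sigma$ or its parent. By induction $L\sqsubseteq_{\mathcal T}\forall\tau.C$. Hence $L\sqsubseteq_{\mathcal T}\forall\tau.D$, and so $L\sqsubseteq_{\mathcal T}\forall\sigma.A$. In particular, a certificate implies $L\sqsubseteq_{\mathcal T}B$.

Conversely, a derivation of $B$ from $L$ of length at most $2^t$ gives a certificate with at most $1+m2^t\le2^{t+m}$ nodes. The initial names get time 0 and are inherited. Any other name gets the number of the step that first adds it, and is inherited iff that step was applied at the parent.

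We search for certificates with a nondeterministic procedure that takes a record and a budget $b\ge0$. It guesses the children and their records and checks Conditions 1 and 2 at the current node. If there are children, it guesses one of them to be handled last and calls itself on the others with budget $b-1$, rejecting if such a call would have a negative budget. It then continues with the last child and budget $b$, *overwriting* its current stack frame. The initial call has budget $t+m$ and a guessed record satisfying Condition 3.

Every accepting computation describes a certificate. Conversely, a subtree of a certificate with fewer than $2^{b+1}$ nodes is accepted with budget $b$. This follows by induction on its size: handle a child with a largest subtree last, so that every other child has a subtree with fewer than $2^b$ nodes.

The stack holds at most $t+m+1$ frames, each with at most $m+1$ records of $O(nt)$ bits. Let $\mathrm{cl}_t(L)$ be the set of all $B$ for which the procedure can accept. Then (a) and (b) hold, and Savitch's theorem gives the space bound. ∎

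**Definition 5.1.** Let $\Phi_t(L)$ be obtained from $\Phi=L$ by applying the following operations, in a fixed order, until nothing changes.

- If $C\sqsubseteq D\in\mathcal T$ and $\mathrm{at}(C)\subseteq\Phi$, add $\mathrm{at}(D)$.
- If $B\in\mathrm{cl}_t(\{A\mid\forall r.A\in\Phi\})$, add $\forall r.B$.

Put $L\cdot_t r=\{A\mid\forall r.A\in\Phi_t(L)\}$. The set $L$ is *$t$-stable* if $\Phi_t(L)\cap\mathsf{N_C}=L$.

By (1) and Lemma 5.1(a),

$$L\sqsubseteq_{\mathcal T}E\quad\text{for all }E\in\Phi_t(L). \tag{2}$$

The algorithm $\mathrm{Subs}_{\mathrm{sp}}$ works in rounds $t=1,2,\dots$. In round $t$ it computes $L_0=\mathrm{cl}_t(\{A_0\})$ and answers "yes" if $B_0\in L_0$. Otherwise, it answers "no" if $L_0$ and all sets reachable from it by the maps $L\mapsto L\cdot_t r$ are $t$-stable. If neither case applies, it starts the next round.

**Lemma 5.2.** *Round $t$ needs deterministic space $(\|\mathcal T\|+t)^{O(1)}$, and any answer it gives is correct.*

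*Proof.* By Lemma 5.1, $\Phi_t(L)$ can be computed within this space. A path to a set that is not $t$-stable can be guessed while storing only the current set, so Savitch's theorem applies again.

The answer "yes" is correct by Lemma 5.1(a). If the answer is "no", let $V$ be the family of reachable sets. For $L\in V$, stability of $L\cdot_t r$ gives
$$A\in\Phi_t(L\cdot_t r)\iff A\in L\cdot_t r\iff\forall r.A\in\Phi_t(L).$$
So Lemma 2.1 yields a model in which $L_0$ satisfies exactly the names in $L_0$. These include $A_0$, by Lemma 5.1(b), but not $B_0$. ∎

**Lemma 5.3.** *$\mathrm{Subs}_{\mathrm{sp}}$ answers in round $t$ at the latest if*

1. *Subs has a run of length at most $2^t$ on the input, or*
2. *whenever $L\sqsubseteq_{\mathcal T}B$, there is a derivation of $B$ from $L$ of length at most $2^t$.*

*Proof.* Assume 1. If the run derives $B_0$, then $B_0\in L_0$. Otherwise it ends with a complete tree $\mathcal Y$.

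The non-blocked nodes of $\mathcal Y$ have distinct non-empty labels. Let $V$ consist of these labels and $\emptyset$. For a non-blocked $\sigma$, let $\Psi(\mathcal Y(\sigma))$ be the set of atoms matched by $\sigma$, and put $\mathcal Y(\sigma)\cdot r=\mathcal Y(\sigma r)$. This set is in $V$, since $\sigma r$ is absent, is non-blocked, or has the label of a non-blocked node. Put $\Psi(\emptyset)=\emptyset$ and $\emptyset\cdot r=\emptyset$.

All sets $\Psi(L)$ are closed, because $\mathcal Y$ is complete and left-hand sides are non-empty. Lemma 2.1 gives a model in which each $L\in V$ satisfies exactly the atoms in $\Psi(L)$. By (2), $\Phi_t(L)\subseteq\Psi(L)$. Likewise $L_0\subseteq\mathcal Y(\epsilon)$ by Lemma 5.1(a), and equality holds by Lemma 5.1(b).

We next show $\Psi(L)\subseteq\Phi_t(L)$ for $L=\mathcal Y(\sigma)$ with $\sigma$ non-blocked. For concept names this is clear. For atoms $\forall r.B$, we use induction on the number $i$ of the step that first adds $B$ to $\sigma r$.

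- Suppose step $i$ is applied at $\sigma$. The atoms of its left-hand side were matched earlier, so they are in $\Phi_t(L)$. As this set is closed, it contains $\forall r.B$.
- Otherwise step $i$ is applied at $\sigma r$. By induction, all names added to $\sigma r$ by earlier steps at $\sigma$ are in $L\cdot_t r$. Take the steps up to $i$ that are applied in the subtree of $\sigma r$, and delete the prefix $\sigma r$ from their nodes. They inspect only this subtree, and the only other steps that change it are steps at $\sigma$. Hence they form a derivation of $B$ from $L\cdot_t r$ of length at most $2^t$. Thus $B\in\mathrm{cl}_t(L\cdot_t r)$, which gives $\forall r.B\in\Phi_t(L)$.

So $\Phi_t=\Psi$ on $V$. All sets reachable from $L_0$ therefore lie in $V$ and are $t$-stable.

Now assume 2. Then $\mathrm{cl}_t(L)=\{B\mid L\sqsubseteq_{\mathcal T}B\}$ for all $L$. Hence $L_0$ and every set of the form $L\cdot_t r$ contain all concept names that subsume them. By (2), they are $t$-stable. ∎

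**Theorem 5.1.** *$\mathrm{Subs}_{\mathrm{sp}}$ is deterministic, sound, complete and terminating. On every input it uses space*
$$\bigl(\|\mathcal T\|+\log(\ell+2)\bigr)^{O(1)},$$
*where $\ell$ is the length of a shortest run of Subs on that input.*

*Proof.* A run exists by Theorem 2.1. Apply Lemma 5.3 with $t=\lceil\log_2(\ell+2)\rceil$, and Lemma 5.2 to the rounds up to $t$. ∎

## 6 Preprocessing and Horn Fragments

Theorem 3.1 excludes a repair of Subs by a better strategy or blocking condition. One could still try to rewrite the TBox first, possibly with new concept and role names. We now determine how much this can achieve.

**Theorem 6.1.** *For a language $K$, the following are equivalent.*

1. *$K$ is in PSpace.*
2. *There is a polynomial-time many-one reduction $f$ of $K$ to subsumption such that every run of Subs on $f(x)$ has length $2^{|x|^{O(1)}}$.*
3. *There is such a reduction for which some run on $f(x)$ has length $2^{|x|^{O(1)}}$.*

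*In particular, Subs can be made single-exponential by an answer-preserving polynomial-time transformation of its inputs iff PSpace = ExpTime.*

*Proof.* Clearly 2 implies 3, and 3 implies 1 by Theorem 5.1.

For 1 ⇒ 2 we use the standard encoding of a deterministic one-tape machine that decides $K$ in polynomial space. Write its configurations on input $x$ as words of a fixed polynomial length between two end markers, with the state attached to the scanned symbol. Let halting configurations repeat. The next symbol at an inner position $i$ is then a function $\delta$ of the symbols at $i-1,i,i+1$. Use one role name $r$ and the following GCIs:

- $A_0\sqsubseteq C_{i,a}$ if the initial configuration has $a$ at position $i$;
- $C_{i-1,a}\sqcap C_{i,b}\sqcap C_{i+1,c}\sqsubseteq\forall r.C_{i,\delta(a,b,c)}$ for inner positions, and $C_{i,a}\sqsubseteq\forall r.C_{i,a}$ for the end markers;
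- $C_{i,a}\sqsubseteq B_0$ if $a$ contains the accepting state, and $\forall r.B_0\sqsubseteq B_0$.

If the machine accepts after $j$ steps, then $A_0\sqsubseteq_{\mathcal T}\forall r^j.B_0\sqsubseteq_{\mathcal T}B_0$. Otherwise its sequence of configurations is a model with $A_0$ true at the start and $B_0$ empty. Since $m=1$, every run has length at most $n(2^n+2)$.

For the last statement, let $K$ be the subsumption problem itself, which is ExpTime-complete (Baader et al. 2005; Hofmann 2005). ∎

We finally consider Horn-$\mathcal{FL}_\bot$. Its GCIs have the forms $A\sqsubseteq B$, $A\sqcap B\sqsubseteq C$, $A\sqsubseteq\forall r.B$ and $A\sqcap\forall r.B\sqsubseteq\bot$, where $A,B,C$ are concept names, $\top$ or $\bot$. Subsumption between concept names is PSpace-complete for this logic (Baader et al. 2021, Theorem 4.2).

The translation into $\mathcal{FL}_0$ from their Lemma 2.2 preserves these subsumptions. After trivial occurrences of $\top$ and $\bot$ have been simplified away, it replaces the remaining ones by names $A_\top$ and $A_\bot$. It then adds $A_\bot\sqsubseteq B$, $B\sqsubseteq A_\top$ and $A_\top\sqsubseteq\forall r.A_\top$ for all original names $B$ and $r$. Baader et al. observe that the translation leaves the Horn fragment. We show that $\mathrm{Subs}_{\mathrm{sp}}$ nevertheless stays within polynomial space, without any modification.

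**Theorem 6.2.** *On translations of Horn-$\mathcal{FL}_\bot$ TBoxes, $\mathrm{Subs}_{\mathrm{sp}}$ runs in polynomial space.*

*Proof.* Let $c(L)$ be the least set of atoms that contains $L$ and is closed under the GCIs without value restrictions on the left. Put $L\circ r=\{A\mid\forall r.A\in c(L)\}$. We have $\mathsf{N_C}\subseteq c(\{A_\bot\})$. Every other GCI has the form $C\sqcap\forall r.B\sqsubseteq A_\bot$, where $C$ is a possibly empty set of names.

Define the *bad* sets inductively. A set $L$ is bad if $A_\bot\in c(L)$. It is also bad if there is a GCI $C\sqcap\forall r.B\sqsubseteq A_\bot$ with $C\subseteq c(L)$ such that $B\in c(L\circ r)$ or $L\circ r$ is bad. All other sets, including $\emptyset$, are *good*.

Badness of $L$ is witnessed by a sequence $L,\ L\circ r_1,\ L\circ r_1\circ r_2,\dots$ of at most $2^n$ distinct bad sets. A derivation can descend along this sequence, and to one further child if needed, computing $c$ at each node. It can then return, deriving $A_\bot$ and all other names at each node of the sequence. So every name has a derivation from $L$ of length $O(2^n\|\mathcal T\|)$.

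For the good sets we apply Lemma 2.1. Let $V$ consist of them and one more element $*$, where $\Phi(*)$ contains all atoms and $*\cdot r=*$. For good $L$, let $L\cdot r$ be $L\circ r$ if this set is good, and $*$ otherwise. Let $\Phi(L)$ consist of the names in $c(L)$ and the atoms $\forall r.A$ for which $A$ is a name in $\Phi(L\cdot r)$.

Both conditions of the lemma hold by definition. Since $c(L)\subseteq\Phi(L)$ and both sets contain the same names, $\Phi(L)$ is closed under the GCIs without value restrictions on the left. No other GCI has its left-hand side in $\Phi(L)$, because $L$ is good. We thus obtain a model, which shows that $L\sqsubseteq_{\mathcal T}B$ implies $B\in c(L)$ for good $L$. Such a $B$ has a derivation of length at most $\|\mathcal T\|$.

Condition 2 of Lemma 5.3 therefore holds for $t=n+O(\log\|\mathcal T\|)$, and Lemma 5.2 gives the space bound. ∎

## 7 Conclusions

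The algorithm of Baader et al. (2021) is not worst-case optimal. For TBoxes in normal form with $m\ge2$ role names, it takes $m^{\Theta(2^n)}$ steps in the worst case under every strategy. No complete blocking condition avoids the lower bound, and polynomial-time preprocessing gives exponential runs only if PSpace = ExpTime.

Sharing consequences between nodes lowers the time to $2^k\|\mathcal T\|^{O(1)}$, which is optimal up to a polynomial factor for forward chaining with lemmas. Alternatively, the memory can be reduced on every input to a polynomial in the input size and the logarithm of the length of the shortest run.

These two bounds belong to different algorithms, and we do not know whether one algorithm can achieve both. The constant in the exponent of Theorem 3.1 is determined only up to a factor of about $2^9$. We have not implemented either algorithm, and it remains to be seen whether the table of Section 4 also pays off on the ontologies on which FLower already performs well.
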